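\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{define}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Limits of Common Bandwidth Selection for Several Fuzzy Regression Discontinuity Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many parameters of a fuzzy regression discontinuity design can be estimated polynomially faster than $n^{-2/5}$, in probability, by local linear regressions that share one data-driven bandwidth on each side of the cut-off point. We assume smooth conditional moments with generic curvatures, nonsingular errors with exponential moments, and bandwidths in $[n^{-\gamma},1/\log n]$, where $1/5<\gamma<1$. The answer is two for nonnegative, compactly supported Lipschitz kernels and three for the uniform kernel. With the uniform kernel, four parameters form a critical case. When $\gamma=1/2$, the largest limiting probability that their error is at most $n^{-3/7}$ is exactly $3/5$.
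\end{abstract}

\section{Introduction}
The fuzzy regression discontinuity (FRD) estimator of Hahn, Todd, and van der Klaauw (2001) is a ratio of two estimated jumps, usually obtained by local linear regression (LLR). With the single bandwidth of Imbens and Kalyanaraman (2012), its error is in general of order $n^{-2/5}$. Arai and Ichimura (2016) (hereafter AI) use one bandwidth on each side of the cut-off point. Each bandwidth is shared by the outcome and the treatment, so both regressions use the same individuals. When the relevant curvatures have the same sign, the leading biases can be made to cancel, and the error falls to order $n^{-3/7}$.

For one parameter, the cancellation can be carried to higher orders (Arai and Ichimura, 2018); see also the zero-bias bandwidths of Hazelton (1998) and Sain and Scott (2002). An empirical study, however, reports the first stage together with the effects on one or more outcomes. Cattaneo, Idrobo, and Titiunik (2024, Section 3.2.3) discuss the conflict between tuning each estimate and keeping a common sample. We know of no earlier result on how many parameters can gain at once from shared bandwidths.

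This paper determines that number under the regularity and curvature conditions of Section 2. Asymptotically nonrandom bandwidths, such as those of AI, cannot improve the rate for two parameters. Unrestricted data-driven bandwidths give a polynomial improvement for two parameters with a Lipschitz kernel, and for three with the uniform kernel. Neither number can be increased, even by a selector that knows the true parameters.

The reason is geometric. As its bandwidth varies, the estimation error on each side traces a curve, and the error in the jump is small only where the two curves nearly meet. For the uniform kernel the curves are approximately Brownian paths with drift. Two Brownian paths meet in at most three dimensions (Dvoretzky, Erd\H{o}s, and Kakutani, 1950).

\section{Common Bandwidths for Several FRD Estimators}
Let $(X_i,V_i)$, $i=1,\ldots,n$, be i.i.d., where $X_i$ is the assignment variable and $V_i=(D_i,Y_{i1},\ldots,Y_{iq})^\top$ collects the treatment status and $q$ outcomes. The cut-off point is zero. For $j=+,-$, write $m_j(x)$ and $\Sigma_j(x)$ for the conditional mean and covariance matrix of $V_i$ on side $j$. Values at zero are one-sided limits. The vector of jumps is $\theta=m_+(0)-m_-(0)$.

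The reported parameter is $\beta=g(\theta)\in\mathbb R^d$, and we take $d\ge2$ throughout. The function $g$ is known and measurable. It is twice continuously differentiable near $\theta$, and its Jacobian $G$ at $\theta$ has rank $d$. The leading example is the first stage together with $q$ local average treatment effects,
\[
\beta=(\theta_D,\ \theta_{Y1}/\theta_D,\ \ldots,\ \theta_{Yq}/\theta_D)^\top,\qquad \theta_D\ne0,\qquad d=q+1.
\]

Let $\hat m_j(h_j)$ be the LLR estimator of $m_j(0)$ with kernel $K$ and bandwidth $h_j$. For $h=(h_+,h_-)$, put $\hat\beta(h)=g(\hat m_+(h_+)-\hat m_-(h_-))$. Estimators are set to zero when they are undefined.

\subsection{Lower Bounds for Common Bandwidths}
We work under four conditions.

\begin{assumption}
(i) (Kernel) $K$ is a symmetric probability density of bounded variation, supported in $[-1,1]$. (ii) (Bandwidth) Both bandwidths belong to $\mathcal H_n=[n^{-\gamma},1/\log n]$ for a fixed $\gamma\in(1/5,1)$.
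\end{assumption}

\begin{assumption}
The density $f$ of $X_i$ is Lipschitz near zero, and $f(0)>0$.
\end{assumption}

\begin{assumption}
For some $\delta>0$ and $s>3$, the following hold on each of $(0,\delta)$ and $(-\delta,0)$. The function $m_j$ is H\"older smooth of order $s$. The matrix $\Sigma_j$ is Lipschitz, with eigenvalues bounded away from zero. The function $E[\exp(\delta|V_i|)\mid X_i=x]$ is bounded.
\end{assumption}

As in AI, let $\mu_k=\int_0^1y^kK(y)\,dy$ and $C_1=(\mu_2^2-\mu_1\mu_3)/\{2(\mu_0\mu_2-\mu_1^2)\}$. The Cauchy--Schwarz inequality gives $C_1<0$. The leading bias coefficients are the vectors $\phi_j=C_1Gm_j^{(2)}(0)$.

\begin{assumption}
The vectors $\phi_+$ and $\phi_-$ are nonzero, and neither is a positive multiple of the other.
\end{assumption}

For a scalar parameter, Assumption 4 would be the opposite-sign case of AI. For $d\ge2$ it excludes only a Lebesgue null set of curvatures, and it allows every coordinate separately to satisfy their same-sign condition. The smoothness used by AI corresponds to $3<s\le4$. Our conditions on covariances and tails are stronger than theirs. We call $K$ Lipschitz if it is Lipschitz on all of $\mathbb R$, as the triangular and Epanechnikov kernels are.

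Let $K^*(y)=(\mu_2-\mu_1y)K(y)/(\mu_0\mu_2-\mu_1^2)$. For independent standard Brownian motions $W_+,W_-$ in $\mathbb R^{q+1}$ and $t=(t_+,t_-)\in(0,\infty)^2$, define
\begin{align*}
Z_j(t_j)&=f(0)^{-1/2}G\Sigma_j(0)^{1/2}\;t_j\int_0^{1/t_j}K^*(t_jy)\,dW_j(y),\\
F(t)&=\{\phi_+t_+^{-2}+Z_+(t_+)\}-\{\phi_-t_-^{-2}+Z_-(t_-)\}.
\end{align*}
Write $L=\log n$, $\underline t=\min(t_+,t_-)$ and $\bar t=\max(t_+,t_-)$. We identify $h$ with $t$ through $t_j=n^{-1/5}/h_j$, and call either one admissible if $h\in\mathcal H_n^2$.

\begin{lemma}\label{lem:approx}
Suppose Assumptions 1--3 hold. For each $n$, the sample and $F$ can be coupled so that, with probability $1-O(n^{-2})$, all admissible $h$ satisfy $|Z_j(t_j)|\le CLt_j^{1/2}$ and
\[
\bigl|n^{2/5}\{\hat\beta(h)-\beta\}-F(t)\bigr|\le R_n(t):=C\bigl\{n^{-1/5}\underline t^{-3}+L^2(n^{-2/5}\bar t+n^{-1/10})\bigr\}.
\]
For the uniform kernel $K=\frac12 1_{[-1,1]}$, the process $Z_j$ is a Brownian motion with covariance matrix $4G\Sigma_j(0)G^\top/f(0)$.
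\end{lemma}

Armstrong and Koles\'ar (2018) use a Gaussian approximation indexed by the bandwidth to correct for bandwidth snooping. Lemma \ref{lem:approx} is a vector version with an explicit remainder.

\begin{define}
A selector is any sequence of random pairs $\hat h\in\mathcal H_n^2$. It may depend on the sample and on the true distribution.
\end{define}

\begin{theorem}\label{thm:lower}
Suppose Assumptions 1--4 hold. There is a constant $C$ such that, for every selector and every $\epsilon\in(0,1)$,
\[
\limsup_{n\to\infty}P\bigl(|\hat\beta(\hat h)-\beta|\le\epsilon n^{-2/5}\bigr)\le C\epsilon^{1/2}
\]
in each of the following cases:
\begin{itemize}
\item[(i)] $d\ge5$, or $d\ge3$ and $K$ is Lipschitz;
\item[(ii)] $\hat h_+=\hat h_-$, and either $d\ge3$ or $K$ is Lipschitz;
\item[(iii)] $\hat h_j/h_{nj}\stackrel p\to1$ for nonrandom sequences $h_{nj}$, $j=+,-$.
\end{itemize}
\end{theorem}

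Theorem \ref{thm:lower} applies to each fixed distribution, however smooth its conditional means are. Its rate is sharp, since $h_+=h_-=n^{-1/5}$ gives an error $O_p(n^{-2/5})$. Part (iii) covers selectors that satisfy the conclusion of Theorem 1 of AI.

\subsection{A Feasible Choice and the Critical Case}
Let $\tilde\beta$ be the pilot estimator that replaces LLR by local polynomial regression of order $\lceil s\rceil-1$ with bandwidth $n^{-1/(2s+1)}$. The usual bias and variance calculation gives
\begin{equation}\label{eq:pilot}
E\min\{1,|\tilde\beta-\beta|^2\}=O(n^{-2s/(2s+1)}).
\end{equation}
We truncate the loss because the ratio estimator need not have moments.

Fix an enumeration of the rational pairs in $\mathcal H_n^2$. Let $\hat h^*$ be the first at which $|\hat\beta(h)-\tilde\beta|$ is within $1/n$ of its infimum over these pairs. Choosing a bandwidth by its distance to a higher-order estimate is the idea of the double kernel method of Devroye (1989). If $\Delta_n$ is the infimum of $|\hat\beta(h)-\beta|$ over the same pairs, then
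\begin{equation}\label{eq:match}
|\hat\beta(\hat h^*)-\beta|\le\Delta_n+2|\tilde\beta-\beta|+1/n.
\end{equation}

\begin{theorem}\label{thm:upper}
Suppose Assumptions 1--4 hold.
\begin{itemize}
\item[(i)] If $d=2$, or if $d=3$ and $K$ is uniform, then $\Delta_n=O_p(n^{-1/2}L^2)$ and $\hat\beta(\hat h^*)-\beta=O_p(n^{-s/(2s+1)})$.
\item[(ii)] Let $K$ be uniform and $\gamma\ge3/5$. If $d=2$, or if $d=3$ and $s<9/2$, then
\[
E\min\{1,|\hat\beta(\hat h^*)-\beta|^2\}=O(n^{-2s/(2s+1)}).
\]
\end{itemize}
\end{theorem}

The rate in Theorem \ref{thm:upper} is the minimax rate for smoothness $s$ (Stone, 1980). It is faster than the rate of AI, holds for all coordinates together, and needs no agreement of signs. For kernels other than the uniform, we prove it only in probability. The selector relies on a pilot that already has this rate, so its purpose is to show where the lower bounds stop.

For the uniform kernel, the case $d=4$ remains. Define
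\[
\rho(a,\gamma)=\begin{cases}(2a-4/5)/(2a+\gamma-1)&\text{if }a+\gamma\le1,\\ (2a-4/5)(1-\gamma)/a^2&\text{if }a+\gamma>1.\end{cases}
\]

\begin{theorem}\label{thm:critical}
Suppose Assumptions 1--4 hold, $K$ is uniform, $d=4$ and $2/5<a<1/2$. Every selector satisfies
\[
\limsup_{n\to\infty}P\bigl(|\hat\beta(\hat h)-\beta|\le n^{-a}\bigr)\le1-\sqrt{\rho(a,\gamma)}.
\]
If also $a<\min\{1-\gamma,\ s/(2s+1)\}$, the probability for $\hat h^*$ converges to this bound.
\end{theorem}

Since $\rho>0$, the first part rules out every polynomial improvement in the rate. The second part shows that such an improvement still occurs with positive probability. That probability does not depend on the curvatures, the density or the two covariance matrices.

\section{Example}
Take the assignment variable and the treatment probability from the simulation designs of AI. Thus $(X+1)/2$ has the Beta$(2,4)$ distribution and $E[D\mid X=x]=\Phi(x\pm1.28)$ on the two sides, where $\Phi$ is the standard normal distribution function. Let $Y_k=\ell_k(X)+\tau_kD+\varepsilon_k$. Each $\ell_k$ is continuous and is a polynomial on each side. The errors are nondegenerate normal variables, independent of one another and of $(X,D)$.

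The second derivatives of the treatment probability have opposite signs at zero. Assumption 4 therefore holds for the first stage and the $q$ effects, whatever the $\ell_k$ are. In Design 2 of AI, the curvatures for the treatment effect agree in sign, which is the case where they use bandwidths of order $n^{-1/7}$. At such bandwidths, Lemma \ref{lem:approx} shows that the error in the first stage has exact order $n^{-2/7}$.

Table 1 reports what can be achieved jointly. Its entries follow from Theorems \ref{thm:lower}--\ref{thm:critical} and the value $\rho(3/7,1/2)=4/25$.

\begin{table}[ht]
\caption{Largest limiting probability that $|\hat\beta(\hat h)-\beta|\le n^{-3/7}$, $\gamma=1/2$}
\begin{center}
\begin{tabular}{llcccc}
\hline\hline
Bandwidths&Kernel&$d=2$&$d=3$&$d=4$&$d\ge5$\\ \hline
Two, asymptotically nonrandom&Either&0&0&0&0\\
One, unrestricted&Triangular&0&0&0&0\\
Two, unrestricted&Triangular&1&0&0&0\\
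Two, unrestricted&Uniform&1&1&$3/5$&0\\ \hline
\end{tabular}
\end{center}
\end{table}

\section*{References}
\begin{description}\small
\item Aizenman, M. (1985): ``The intersection of Brownian paths as a case study of a renormalization group method for quantum field theory,'' \emph{Communications in Mathematical Physics}, 97, 91--110.
\item Arai, Y., and H. Ichimura (2016): ``Optimal bandwidth selection for the fuzzy regression discontinuity estimator,'' \emph{Economics Letters}, 141; arXiv:1509.00676.
\item Arai, Y., and H. Ichimura (2018): ``Simultaneous selection of optimal bandwidths for the sharp regression discontinuity estimator,'' \emph{Quantitative Economics}, 9; arXiv:1407.7697.
\item Armstrong, T. B., and M. Koles\'ar (2018): ``A simple adjustment for bandwidth snooping,'' \emph{Review of Economic Studies}, 85; arXiv:1412.0267.
\item Asselah, A., B. Schapira, and P. Sousi (2019): ``Strong law of large numbers for the capacity of the Wiener sausage in dimension four,'' \emph{Probability Theory and Related Fields}, 173; arXiv:1611.04576.
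\item Cattaneo, M. D., N. Idrobo, and R. Titiunik (2024): \emph{A Practical Introduction to Regression Discontinuity Designs: Extensions}. Cambridge University Press; arXiv:2301.08958.
\item Devroye, L. (1989): ``The double kernel method in density estimation,'' \emph{Annales de l'Institut Henri Poincar\'e B}, 25, 533--580.
\item Dvoretzky, A., P. Erd\H{o}s, and S. Kakutani (1950): ``Double points of paths of Brownian motion in $n$-space,'' \emph{Acta Scientiarum Mathematicarum}, 12, 75--81.
\item Hahn, J., P. Todd, and W. van der Klaauw (2001): ``Identification and estimation of treatment effects with a regression-discontinuity design,'' \emph{Econometrica}, 69, 201--209.
\item Hazelton, M. L. (1998): ``Bias annihilating bandwidths for kernel density estimation at a point,'' \emph{Statistics \& Probability Letters}, 38, 305--309.
\item Imbens, G., and K. Kalyanaraman (2012): ``Optimal bandwidth choice for the regression discontinuity estimator,'' \emph{Review of Economic Studies}, 79, 933--959.
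\item Lawler, G. F. (1991): \emph{Intersections of Random Walks}. Birkh\"auser.
\item M\"orters, P., and Y. Peres (2010): \emph{Brownian Motion}. Cambridge University Press.
\item Sain, S. R., and D. W. Scott (2002): ``Zero-bias locally adaptive density estimators,'' \emph{Scandinavian Journal of Statistics}, 29, 441--460.
\item Stone, C. J. (1980): ``Optimal rates of convergence for nonparametric estimators,'' \emph{Annals of Statistics}, 8, 1348--1360.
\item Zaitsev, A. Yu. (2002): ``Estimates for the strong approximation in multidimensional central limit theorem,'' \emph{Proceedings of the International Congress of Mathematicians}, Vol.~III; arXiv:math/0304373.
\end{description}

\newpage
\appendix
\noindent{\bf\LARGE Supplemental Material}\\

\noindent Section A proves the Gaussian approximation, Section B studies when the two curves meet, and Section C proves the theorems. The letters $c$ and $C$ denote positive constants that do not depend on $n$, $t$ or $\epsilon$, and $n$ is taken to be large. Brownian motions start at the origin and have nonsingular covariance matrices.

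Besides textbook facts about Gaussian processes, we use two published results.
\begin{itemize}
\item \emph{Strong approximation} (Zaitsev, 2002, Corollary 1 and Section 3). Let $\zeta_1,\ldots,\zeta_N$, $N\ge3$, be independent centered vectors with identity covariance matrix and $Ee^{c|\zeta_k|}\le C$. They can be coupled with a standard Brownian motion $W$ so that, for all $y\ge0$,
\[
P\Bigl(\max_{k\le N}\Bigl|\sum_{i\le k}\zeta_i-W(k)\Bigr|>C'(\log N+y)\Bigr)\le e^{-y}.
\]
Here $C'$ depends only on $c$, $C$ and the dimension.
\item \emph{The Dvoretzky--Erd\H{o}s test} (M\"orters and Peres, 2010, Chapter 3). A Brownian motion in dimension at least three almost surely satisfies $|B(u)|\ge u^{1/2}/\log^2u$ for all large $u$.
\end{itemize}

\section{The Gaussian Approximation}
\noindent\textbf{Proof of Lemma \ref{lem:approx}}:
Consider the right side and drop its subscript. Shrink $\delta$ so that $f$ is positive and Lipschitz on $[0,\delta]$. Put $f_0=f(0)$, $\xi_i=\Sigma(X_i)^{-1/2}\{V_i-m(X_i)\}$ and
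\[
N(x)=\sum_{i\le n}1\{0<X_i\le x\},\qquad U(x)=\sum_{i\le n}\xi_i1\{0<X_i\le x\}.
\]
We first construct $W$ such that, with probability $1-O(n^{-2})$, for all $x\le1/L$,
\begin{equation}\label{eq:couple}
\begin{split}
|N(x)-nf_0x|&\le C(nx^2+L\sqrt{nx}+L),\\
|U(x)-W(nf_0x)|&\le CL^2(1+\sqrt n\,x).
\end{split}
\end{equation}
Each bound in the construction holds with probability $1-O(n^{-2})$.

Divide $(0,\delta)$ into consecutive cells of probability $1/n$, discarding an incomplete last cell. Bernstein's inequality at the endpoints and monotonicity give the first line of (\ref{eq:couple}).

For the second line, extend the sample to an infinite sequence and use its first $N^*$ terms, where $N^*$ is an independent Poisson variable with mean $n$. The cell sums of the $\xi_i$ are then independent and centered, with identity covariance matrix. The cell sums of the $|\xi_i|$ have a bounded exponential moment, so they are all at most $CL$. Zaitsev's theorem gives an error at most $CL$ at the cell endpoints. The two sides of the Poisson sample are independent, so their Brownian motions can be taken to be independent.

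Gaussian tail bounds give $|W(y)-W(y')|\le L(1+|y-y'|)^{1/2}$ for $y,y'\le Cn$. Also $n|\int_0^xf-f_0x|\le Cnx^2$. This proves the second line for the Poisson sample. To return to the original sample, note that $|N^*-n|\le L\sqrt n$. Consider the observations whose indices are within $L\sqrt n$ of $n$. By Bernstein's inequality at dyadic values of $x$, at most $CL(1+\sqrt n\,x)$ of them lie in $(0,x]$. Each of these has $|\xi_i|\le CL$. This proves (\ref{eq:couple}).

A function $\chi$ of bounded variation on $(0,1]$ is a signed mixture of indicators of intervals starting at zero. For each process $A$ above, it follows that
\begin{equation}\label{eq:bv}
\Bigl|\int_{(0,h]}\chi(x/h)\,dA(x)\Bigr|\le C\|\chi\|_{BV}\sup_{x\le h}|A(x)|,
\end{equation}
where $\|\chi\|_{BV}$ is the supremum norm plus the total variation. Thus, with $e_h=h+L(nh)^{-1/2}$ and $k\le3$,
\[
\frac1{nf_0h}\sum_{X_i>0}K(X_i/h)(X_i/h)^k=\mu_k+O(e_h).
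\]
The normalized design matrix is therefore invertible. Taylor's formula shows that the conditional bias of $\hat m(h)$ is $C_1m^{(2)}(0)h^2+O(h^2e_h)$.

The noise terms are $(nf_0h)^{-1}\int_{(0,h]} K(x/h)(x/h)^k\Sigma(x)^{1/2}dU(x)$, $k=0,1$. We bound the effect of three replacements using (\ref{eq:bv}).
\begin{itemize}
\item Replacing $\Sigma(x)$ by $\Sigma(0)$ costs $O(L^2n^{-1/2})$. The integrand changes by $O(h)$ in the norm $\|\cdot\|_{BV}$, and $\sup_{x\le h}|U(x)|\le CL^2\sqrt{nh}$.
\item Replacing $U(x)$ by $W(nf_0x)$ costs $O(L^2/(nh)+L^2n^{-1/2})$. The resulting Gaussian terms are $O(L/\sqrt{nh})$.
\item Replacing the design matrix by its limit then costs $O(e_hL/\sqrt{nh})$.
\end{itemize}
Consequently, uniformly over $h\in\mathcal H_n$,
\begin{multline*}
\hat m(h)-m(0)=C_1m^{(2)}(0)h^2+\frac{\Sigma(0)^{1/2}}{nf_0h}\int_0^hK^*(x/h)\,dW(nf_0x)\\
+O\Bigl(h^3+\frac{L^2}{nh}+\frac{L^2}{\sqrt n}\Bigr).
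\end{multline*}
The left side is handled by reflection. The quadratic remainder in the expansion of $g$ is absorbed in the same error terms. Setting $W_+(y)=(n^{4/5}f_0)^{-1/2}W(n^{4/5}f_0y)$, and similarly for $W_-$, gives both asserted bounds.

For the uniform kernel, $K^*(y)=4-6y$ on $[0,1]$. Since $\int_0^1K^*=1$ and $\int_0^1yK^*=0$, for $u\le v$ we have
\[
uv\int_0^{1/v}K^*(uy)K^*(vy)\,dy=u\int_0^1(4-6uy/v)K^*(y)\,dy=4u.
\]
This is the Brownian covariance. \hfill$\square$

\section{When the Two Curves Meet}
Put $S(t)=\bar t^{1/2}+\underline t^{-2}$, so that $S\ge1$. Assumption 4 and compactness give
\begin{equation}\label{eq:drift}
|\phi_+t_+^{-2}-\phi_-t_-^{-2}|\ge c\,\underline t^{-2}.
\end{equation}
Let $H=1$ if $K$ is Lipschitz and $H=1/2$ otherwise. Write $tv=(t_+v_+,t_-v_-)$.

\begin{lemma}\label{lem:box}
Let $\mathcal V\subset[1,2]^2$ be a point ($b=0$), the diagonal ($b=1$) or the whole square ($b=2$). If $d\ge b/H+1$, then for all $t$ and $\epsilon>0$,
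\[
P\Bigl(\min_{v\in\mathcal V}|F(tv)|\le\epsilon S(t)\Bigr)\le C\epsilon^{1/2}.
\]
For $0<H'<H$, the $H'$-H\"older norm of $v\mapsto F(tv)/S(t)$ on $[1,2]^2$ is bounded in probability, uniformly in $t$.
\end{lemma}

\noindent\textbf{Proof}:
For $u,u'\in[1,2]$ we have $\int_0^\infty|K^*(uy)-K^*(u'y)|^2dy\le C|u-u'|^{2H}$. Also $Z_j(u\,\cdot)$ has the law of $u^{1/2}Z_j(\cdot)$.

Consider the field $v\mapsto F(tv)/\bar t^{1/2}$. Its covariance matrix at each point is at least $cI$. By Kolmogorov's continuity theorem, every moment of the $H'$-H\"older norm of its centered part is bounded uniformly in $t$. Put $\omega=\underline t^{-2}/\bar t^{1/2}$. The mean of the field has Lipschitz norm at most $C\omega$ and, by (\ref{eq:drift}), length at least $c\omega$. Since $S(t)=\bar t^{1/2}(1+\omega)$, the last assertion follows.

For the first assertion we may take $\epsilon$ small. Fix a small $\eta>0$. If $\omega>\epsilon^{-\eta}$, the event requires the centered part to exceed $c\omega/2$ somewhere. This has probability at most $C\epsilon$.

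If $\omega\le\epsilon^{-\eta}$, the H\"older norm of the field is at most $C\epsilon^{-\eta}$ outside an event of probability $C\epsilon$. Cover $\mathcal V$ by a grid of mesh $\epsilon^{1/H'}$. The event then requires the field to have length at most $C\epsilon^{1-\eta}$ at a grid point. This has probability at most $C\epsilon^{d(1-\eta)-b/H'}$. The exponent exceeds $1/2$ when $\eta$ is small and $H'$ is close to $H$. \hfill$\square$

\medskip
The next two lemmas adapt methods from the theory of intersections of random paths (Aizenman, 1985; Lawler, 1991). The comparison with a two-sided path, the concentration of the potential along a path, and the square-root law in dimension four are known from Lawler's work on random walks. Asselah, Schapira, and Sousi (2019) develop the concentration argument for the Wiener sausage. We give full proofs because we need unequal covariance matrices, drifts and a varying radius.

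\begin{lemma}\label{lem:meet}
Let $K$ be uniform and $d\in\{2,3\}$. For each $\eta>0$ there are $t_0\in(0,1)$ and $C$ such that, for $T\ge2$,
\[
P\bigl(F\text{ has no zero in }[t_0,T]^2\bigr)\le CT^{\eta-(4-d)/4}.
\]
\end{lemma}

\noindent\textbf{Proof}:
We may assume $\eta<1/4$.

\emph{Step 1: paths without drift.} Let $B,\tilde B$ be independent copies of $Z_+,Z_-$, and put $F_0(u,v)=B(u)-\tilde B(v)$. For $\epsilon\in(0,1)$ let
\[
\varrho_\epsilon=P\bigl(\operatorname{dist}(B[0,T],\tilde B[1,T])>\epsilon\bigr).
\]
Call $(u,v)\in[0,T]^2$ final if $|F_0(u',v')-F_0(u,v)|>\epsilon$ for all $u'\in[0,T]$ and $v'\in[v+1,T]$. The forward and backward increments of $B$ from time $u$ are independent Brownian motions, each run for time at most $T$. Conditioning on $\tilde B$ and applying Jensen's inequality shows that each pair is final with probability at least $\varrho_\epsilon^2$.

Let $\varphi_\epsilon$ be the uniform density on the ball of radius $\epsilon/2$. For integers $0\le l\le T$, put
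\[
\alpha_l(x)=\int_0^T\!\!\int_l^{l+2}\varphi_\epsilon(F_0(u,v)-x)\,dv\,du.
\]
Two final pairs at which $F_0$ is within $\epsilon/2$ of $x$ have second coordinates less than one apart. All such pairs therefore lie in one strip $[0,T]\times[l,l+2]$. Since $\varphi_\epsilon$ integrates to one, the area of the set of final pairs is at most $\int\max_l\alpha_l(x)\,dx$. Hence
\begin{equation}\label{eq:final}
T^2\varrho_\epsilon^2\le\int E\max_l\alpha_l(x)\,dx.
\end{equation}

Let $\Gamma$ be the integral of the density of $B(u)$ over $0\le u\le T$. Let $\tilde\Gamma$ be the corresponding integral for $\tilde B$ over $[0,2]$. Take conjugate exponents $p,p'$ with $p'=d/(2-2\eta)\in(1,2)$. The density of $B(u)$ has $L^p$ norm $Cu^{-d/(2p')}$, so $\|\Gamma\|_p\le CT^\eta$. Similarly $\|\tilde\Gamma\|_{p'}<\infty$, because $p>2>d/2$.

Fix an integer $k\ge1/\eta$. Integrate the joint density of $(B(u_1),\ldots,B(u_k))$ over $[0,T]^k$. Splitting by the order of the times bounds the $L^p$ norm of the result by $k!\|\Gamma\|_p^k$. The analogous function for $\tilde B$ on $[l,l+2]^k$ has $L^{p'}$ norm at most $k!\|\tilde\Gamma\|_{p'}^k$, as one sees by conditioning on $\tilde B(l)$. The moment $E\alpha_l(x)^k$ is the inner product of these two functions after one is convolved with a probability density. The inequalities of H\"older and Young give
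\[
E\alpha_l(x)^k\le C_kT^{k\eta},
\]
uniformly in $x$, $l$ and $\epsilon$.

All the $\alpha_l(x)$ vanish unless $\sup_{[0,T+2]^2}|F_0|\ge|x|-1$. By H\"older's inequality and Brownian scaling, the right side of (\ref{eq:final}) is at most
\[
CT^{\eta+1/k}\int P\Bigl(\sup_{[0,T+2]^2}|F_0|\ge|x|-1\Bigr)^{1/2}dx\le CT^{d/2+2\eta}.
\]
Letting $\epsilon\downarrow0$ gives
\begin{equation}\label{eq:nodrift}
P\bigl(B[0,T]\cap\tilde B[1,T]=\emptyset\bigr)\le CT^{\eta-(4-d)/4}.
\end{equation}

\emph{Step 2: adding the drifts.} Condition on $Z_+(t_0)=z$ and subtract $z+\phi_+t_0^{-2}$ from both curves. The first curve on $[t_0,t_0+T]$ and the second on $[1,T]$ are then deterministic shifts of the paths in (\ref{eq:nodrift}). Interpolate the second shift linearly on $[0,1]$. The joint shift $\psi$ has Cameron--Martin norm satisfying $\|\psi\|^2\le C(t_0)+C_0|z|^2$, where $C_0$ does not depend on $t_0$ and neither constant depends on $T$.

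The Cameron--Martin formula and H\"older's inequality give, for any measurable set $A$ of pairs of paths,
\[
P((B,\tilde B)+\psi\in A)\le P((B,\tilde B)\in A)^{1-\eta}\exp\{\|\psi\|^2/(2\eta)\}.
\]
Choose $t_0$ so small that $E\exp\{C_0|Z_+(t_0)|^2/(2\eta)\}<\infty$. Averaging over $z$ bounds the probability of no zero in $[t_0,T+1]^2$ by $CT^{2\eta-(4-d)/4}$. This suffices because $\eta$ is arbitrary. \hfill$\square$

\begin{lemma}\label{lem:four}
Let $B,\tilde B$ be independent Brownian motions in $\mathbb R^4$. Let $\lambda$ be a positive Lipschitz function on $[x_0,x_1]$, where $0\le x_0<x_1$. Put $I=[n^{x_0},n^{x_1}]$ and $r(u)=u^{1/2}n^{-\lambda(\log_nu)/2}$. Then
\begin{multline*}
P\bigl(|B(u)-\tilde B(v)|\le r(u)\text{ for some }u\in I,\ v\ge0\bigr)\\
\longrightarrow1-\exp\Bigl\{-\frac12\int_{x_0}^{x_1}\frac{dx}{\lambda(x)}\Bigr\}.
\end{multline*}
\end{lemma}

\noindent\textbf{Proof}:
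A linear change of coordinates alters distances by bounded factors. These are absorbed by replacing $\lambda$ with $\lambda\pm\eta$ and letting $\eta\downarrow0$. We may therefore assume that $\tilde B$ is standard. Extend $\lambda$ by constants outside $[x_0,x_1]$, and set
\[
\kappa=E|B(1)|^{-2},\qquad\pi(x)=\exp\Bigl\{-\frac12\int_x^{x_1}\frac1\lambda\Bigr\},\qquad w(u)=\frac{\pi'(\log_nu)}{\kappa L}.
\]
For $A\subset I^+=[n^{x_0}/2,2n^{x_1}]$, define
\[
\Psi_A(y)=\int_Aw(v)\max\{|y-B(v)|,r(v)\}^{-2}\,dv,\qquad\Psi=\Psi_{I^+}.
\]
This function is bounded, continuous and superharmonic, and it vanishes at infinity. For compact $A$, it is harmonic outside the union of the closed balls with centers $B(v)$ and radii $r(v)$, $v\in A$. By scaling,
\begin{equation}\label{eq:origin}
E\Psi(0)\to1-\pi(x_0)\qquad\text{and}\qquad E\Psi_I(0)\to1-\pi(x_0).
\end{equation}
We show that $\Psi$ is close to one on most of the balls and then apply optional stopping. All estimates are uniform in $u=n^x\in I$.

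\emph{Step 1: the weights.} Let $J(u)=\{v\in I^+:|v-u|\ge L^3r(u)^2\}$. Then
\begin{equation}\label{eq:weights}
\kappa\int_{J(u)}\frac{w(v)}{|v-u|}\,dv=1+o(1).
\end{equation}
Indeed, the range $[u/2,2u]$ contributes $2\lambda(x)\pi'(x)+o(1)=\pi(x)+o(1)$. The range $v>2u$ contributes $1-\pi(x)+o(1)$, and the range $v<u/2$ contributes $O(1/L)$.

\emph{Step 2: the potential is not too small.} Fix $\eta\in(0,1)$. We claim that
\begin{equation}\label{eq:low}
P\Bigl(\inf_{|y-B(u)|\le Lr(u)}\Psi(y)<1-\eta\Bigr)\le e^{-cL}.
\end{equation}
For $v\in[u/2,2u]$, the radii $r(v)$ and $r(u)$ are comparable. For other $v$, we have $r(v)\le Cn^{-c}|v-u|^{1/2}$. Hence, for any fixed $\nu>0$, both $Lr(u)$ and $r(v)$ are eventually at most $\nu|v-u|^{1/2}$ on $J(u)$. The infimum in (\ref{eq:low}) is then at least
\[
Q=\int_{J(u)}w(v)\bigl\{|B(v)-B(u)|+\nu|v-u|^{1/2}\bigr\}^{-2}dv.
\]
By (\ref{eq:weights}), $EQ\to\kappa^{-1}E(|B(1)|+\nu)^{-2}$. This exceeds $1-\eta/2$ when $\nu$ is small. Adding a function $\psi$ to $B$ changes $Q$ by at most
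\[
\frac CL\int_{J(u)}\frac{|\psi(v)-\psi(u)|}{|v-u|^{3/2}}\,dv\le CL^{-1/2}\|\psi'\|_2,
\]
by the Cauchy--Schwarz and Hardy inequalities. Gaussian concentration now gives (\ref{eq:low}).

\emph{Step 3: the potential is not too large.} Put $M(u)=\sup_{|y-B(u)|\le r(u)}\Psi(y)$. Let $\mathcal E$ be the event that $|B(v)-B(u)|\ge Lr(u)$ for all $v\in J(u)$. By scaling and transience,
\[
P(\mathcal E)\ge P\Bigl(\inf_{v\ge1}|B(v)|\ge L^{-1/2}\Bigr)^2\to1.
\]
On $\mathcal E$,
\begin{multline*}
M(u)\le(1-1/L)^{-2}\int_{J(u)}\frac{w(v)\,dv}{|B(v)-B(u)|^2}\\
+\frac CL\int_{I^+\setminus J(u)}\frac{dv}{\max\{|B(v)-B(u)|,r(u)\}^2}.
\end{multline*}
The two terms have expectations $1+o(1)$ and $O(L^{-1}\log L)$. Thus $E[M(u)1_{\mathcal E}]\le1+o(1)$. Since (\ref{eq:low}) holds for every $\eta$, it follows that $M(u)\to1$ in probability.

\emph{Step 4: the lower bound.} Let $A$ be the compact set $\{u\in I:M(u)\le1+\eta\}$. Given $B$, stop $\tilde B$ when it hits one of the balls indexed by $A$. Optional stopping and transience show that the hitting probability is at least $\Psi_A(0)/(1+\eta)$. Since $E|B(1)|^{-3}<\infty$, H\"older's inequality gives
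\[
E\Psi_{I\setminus A}(0)\le C\int_I\frac{w(u)}u\,P(u\notin A)^{1/3}du\to0.
\]
By (\ref{eq:origin}), the lower limit of the probability in the lemma is at least $\{1-\pi(x_0)\}/(1+\eta)$.

\emph{Step 5: the upper bound.} Set $u_0=n^{x_0}$ and $u_{k+1}=u_k+r(u_k)^2$, keeping the points that lie in $I$. Then $\sum_kr(u_k)^2/u_k\le CL$, so there are at most $n^C$ points. By Gaussian tail bounds, with probability tending to one, the balls with centers $B(u_k)$ and radii $Lr(u_k)$ cover all the original balls.

Call $k$ good if $\Psi\ge1-\eta$ on its ball, and bad otherwise. Given $B$, the process $\Psi(\tilde B)$ is a nonnegative supermartingale. The probability of hitting a good ball is therefore at most $E\Psi(0)/(1-\eta)$. By H\"older's inequality and (\ref{eq:low}), the probability of hitting a bad ball is at most
\[
\sum_kE\Bigl[\frac{L^2r(u_k)^2}{|B(u_k)|^2}1\{k\text{ is bad}\}\Bigr]\le CL^3e^{-cL/3}\to0.
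\]
Use (\ref{eq:origin}) and let $\eta\downarrow0$ in both bounds. \hfill$\square$

\section{Proofs of the Theorems}
We work on the event of Lemma \ref{lem:approx} and first record two consequences. Since $F$ and $R_n$ are continuous,
\begin{equation}\label{eq:oracle}
n^{2/5}\Delta_n\le|F(t)|+R_n(t)\quad\text{for every admissible }t.
\end{equation}

Next, put $\eta_0=(1-\gamma)/10$ and $\bar h=\max(h_+,h_-)$. Lemma \ref{lem:approx} and (\ref{eq:drift}) give
\[
|\hat\beta(h)-\beta|\ge c\bar h^2-C\bar h^3-CL^2n^{-(1-\gamma)/2}.
\]
This exceeds $n^{-2/5}$ if $\bar h>n^{-\eta_0}$. Also $n^{-1/5}\underline t^{-3}=\bar h\,\underline t^{-2}$ and $n^{-2/5}\bar t\le n^{-(1-\gamma)/2}\bar t^{1/2}$. Hence, for admissible $h$ and all $\epsilon\le1$,
\begin{equation}\label{eq:success}
|\hat\beta(h)-\beta|\le\epsilon n^{-2/5}\quad\Longrightarrow\quad|F(t)|\le\epsilon+Cn^{-\eta_0}S(t).
\end{equation}

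\noindent\textbf{Proof of Theorem \ref{thm:lower}}:
For (i), cover the admissible set by $O(L^2)$ boxes $\{tv:v\in[1,2]^2\}$ whose corners $t$ have coordinates that are integer powers of two. On each box, $S$ varies by a bounded factor. There are $O(k^2)$ such corners with $S(t)\le2^k$, so $\sum_tS(t)^{-1/2}\le C$. By (\ref{eq:success}) and Lemma \ref{lem:box} with $b=2$, the probability in the theorem is at most
\[
C\sum_t\{\epsilon/S(t)+n^{-\eta_0}\}^{1/2}+o(1)\le C\epsilon^{1/2}+CL^2n^{-\eta_0/2}+o(1).
\]
For (ii), use only the diagonal and take $b=1$.

For (iii), let $t_n$ and $\hat t$ correspond to $h_n$ and $\hat h$. The H\"older bound of Lemma \ref{lem:box}, on the box with corner $2t_n/3$, gives $F(\hat t)-F(t_n)=o_p(S(t_n))$. By (\ref{eq:success}) and $S\ge1$, the event in the theorem implies $|F(t_n)|\le2\epsilon S(t_n)$, apart from an event of vanishing probability. Apply Lemma \ref{lem:box} with $b=0$. \hfill$\square$

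\medskip
\noindent\textbf{Proof of Theorem \ref{thm:upper}}:
(i) It suffices to show that $F$ almost surely has a zero. In that case the probability of a zero in $[1/M,M]^2$ tends to one as $M\to\infty$. For fixed $M$, this square is eventually admissible and $R_n=O(L^2n^{-1/10})$ on it. The claims then follow from (\ref{eq:oracle}), (\ref{eq:match}) and (\ref{eq:pilot}).

For the uniform kernel, Lemma \ref{lem:meet} provides the zero. Now let $d=2$ and let $K$ be any kernel in Assumption 1. By (\ref{eq:bv}), $Z_j$ on $[1,2]$ is a continuous function of $W_j$ on $[0,1]$ in the supremum norm. Moreover,
\[
v\int_0^{1/v}K^*(vy)\,dy=1,\qquad v\int_0^{1/v}K^*(vy)y^2\,dy=2C_1v^{-2}.
\]
Wiener measure has full support, $G$ has full row rank and $C_1\ne0$. Every curve $v\mapsto z_0+z_1v^{-2}$ with $z_0,z_1\in\mathbb R^2$ therefore belongs to the support of $Z_j$.

Put $\chi(v)=(5-8v^{-2})/3$, so that $\chi(1)=-1$ and $\chi(2)=1$. With positive probability, $Z_+(v_+)-Z_-(v_-)$ is within $1/2$ of $(\chi(v_+),\chi(v_-))^\top$ throughout $[1,2]^2$. For scalar $T$, the field $T^{-1/2}F(Tv)$ has the law of this difference plus a drift of size $O(T^{-5/2})$. On that event and for large $T$, its first coordinate has opposite signs on the edges $v_+=1,2$, and its second has opposite signs on the edges $v_-=1,2$. The Poincar\'e--Miranda theorem gives a zero. Thus $F$ has a zero in $[T,2T]^2$ with probability at least $c$ for all large $T$.

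It follows that zeros with arbitrarily large $\underline t$ exist with probability at least $c$. Since $Z_j(u)$ depends only on $W_j$ on $[0,1/u]$, this event belongs to the germ field of $(W_+,W_-)$ at zero. By Blumenthal's zero--one law, it has probability one.

(ii) Take $t_0$ from Lemma \ref{lem:meet}. Let $T^*$ be the smallest integer $T\ge2$ for which $F$ has a zero in $[t_0,T]^2$. Since $\gamma\ge3/5$, the square $[t_0,n^{2/5}]^2$ is admissible. Apply (\ref{eq:oracle}) at a zero if $T^*\le n^{2/5}$, and at $t=(1,1)$ otherwise. This gives
\[
n^{2/5}\Delta_n\le CL^2\bigl\{n^{-1/10}+\min(n^{-2/5}T^*,1)\bigr\}.
\]
By Lemma \ref{lem:meet},
\[
E\min(n^{-2/5}T^*,1)^2=\int_0^12yP(T^*>n^{2/5}y)\,dy\le Cn^{2\eta/5-(4-d)/10}.
\]
Since $\eta$ is arbitrary, $E\min(1,\Delta_n^2)$ is at most $n^{-1+o(1)}$ for $d=2$ and $n^{-9/10+o(1)}$ for $d=3$. We have $2s/(2s+1)<9/10$ when $s<9/2$. Equations (\ref{eq:pilot}) and (\ref{eq:match}) finish the proof. \hfill$\square$

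\medskip
\noindent\textbf{Proof of Theorem \ref{thm:critical}}:
Put $T_n=n^{\gamma-1/5}$ and $\lambda(x)=\min\{2a-4/5+x,\ 4/5-x\}$. This function is positive on $[0,\gamma-1/5]$, and direct integration gives
\begin{equation}\label{eq:rho}
\exp\Bigl\{-\int_0^{\gamma-1/5}\frac{dx}{\lambda(x)}\Bigr\}=\rho(a,\gamma).
\end{equation}

Fix $t_0\ge1$. The drifts $\phi_ju^{-2}$ on $[t_0,\infty)$, interpolated linearly on $[0,t_0]$, have Cameron--Martin norm $O(t_0^{-5/2})$. The laws of the two curves on $[t_0,\infty)$ with and without drift are therefore equivalent. Their total variation distance is $O(t_0^{-5/2})$.

\emph{Step 1: large bandwidths do not help.} Apply Lemma \ref{lem:four} on $[0,1]$ with an arbitrarily large constant in place of $\lambda$. Together with scaling, this shows that $Z_+$ and $Z_-$ almost surely do not meet at positive times. By equivalence on every half-line $[u,\infty)$, $u>0$, the field $F$ almost surely has no zero. We claim that, almost surely,
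\begin{equation}\label{eq:far}
\inf_{\underline t\le t_0}\frac{|F(t)|\log^3(1+S(t))}{S(t)}>0.
\end{equation}

The sublevel sets of $S$ are compact, so only large $S$ matters. By symmetry suppose $t_+=\underline t\le t_0$. Then $Z_+(t_+)$ is bounded. If $t_-^{1/2}\le S/\log S$, the drift has length at least $cS$ by (\ref{eq:drift}), while $Z_-(t_-)=o(S)$ by the law of the iterated logarithm. Otherwise, project onto the three-dimensional space orthogonal to $\phi_+$. The Dvoretzky--Erd\H{o}s test gives
\[
|F(t)|\ge t_-^{1/2}/\log^2t_--O(1)\ge cS/\log^3S.
\]
This proves (\ref{eq:far}).

Admissible points have $S\le n$. Combine (\ref{eq:far}) with (\ref{eq:success}) for $\epsilon=n^{2/5-a}$. With probability tending to one, every admissible $h$ with error at most $n^{-a}$ has $\underline t>t_0$.

\emph{Step 2: the bound for all selectors.} Since $a<1/2$, Lemma \ref{lem:approx} shows that such an $h$ gives a point $t\in[t_0,T_n]^2$ with
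\begin{equation}\label{eq:tol}
|F(t)|\le2n^{2/5-a}+CL^2n^{-2/5}\bar t.
\end{equation}
Removing the drifts changes the probability that such a point exists by $O(t_0^{-5/2})$.

With probability tending to one,
\begin{equation}\label{eq:size}
u^{1/2}/L^3\le|Z_j(u)|\le Lu^{1/2}\qquad\text{for all }u\in[1,n],\ j=+,-.
\end{equation}
The right side of (\ref{eq:tol}) is at most $n^{-c}\bar t^{1/2}$. For the paths without drift, (\ref{eq:tol}) and (\ref{eq:size}) therefore imply $\bar t\le4L^8\underline t$. For any fixed small $\eta>0$, we obtain
\[
|Z_+(t_+)-Z_-(t_-)|\le2n^{2/5-a}+CL^{10}n^{-2/5}t_+\le t_+^{1/2}n^{-\{\lambda(\log_nt_+)-\eta\}/2}.
\]
Apply Lemma \ref{lem:four} with $\lambda-\eta$ on $[0,\gamma-1/5]$. Letting $\eta\downarrow0$ and $t_0\to\infty$, and using (\ref{eq:rho}), proves the first assertion.

\emph{Step 3: attainment.} If $a+\gamma<1$, then $\lambda(x)=2a-4/5+x$ throughout $[0,\gamma-1/5]$. Apply Lemma \ref{lem:four} with $\lambda+\eta$ on $[\eta,\gamma-1/5-\eta]$. It gives the limiting probability that
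\[
|Z_+(t_+)-Z_-(t_-)|\le n^{2/5-a-\eta/2}\quad\text{for some }t_+\in[n^\eta,T_nn^{-\eta}],\ t_-\ge0.
\]
This limit tends to $1-\sqrt{\rho(a,\gamma)}$ as $\eta\downarrow0$.

By (\ref{eq:size}), such a $t_+$ satisfies $n^{\eta/2}/L^3\le|Z_+(t_+)|\le LT_n^{1/2}n^{-\eta/2}$. On the other side, $\sup_{u\le t_0}|Z_-(u)|=O_p(1)$, and $T_n^{-1/2}\inf_{u\ge T_n}|Z_-(u)|$ has a fixed law on $(0,\infty)$. Thus $t_-\in[t_0,T_n]$, apart from an event of vanishing probability.

Restore the drifts, at a cost $O(t_0^{-5/2})$ in probability. On $[t_0,T_n]^2$,
\[
R_n\le CL^2(n^{\gamma-3/5}+n^{-1/10})=o(n^{2/5-a}).
\]
Using (\ref{eq:oracle}) and letting $\eta\downarrow0$ and $t_0\to\infty$ gives
\[
\liminf_{n\to\infty}P(\Delta_n\le n^{-a}/2)\ge1-\sqrt{\rho(a,\gamma)}.
\]
Finally, $a<s/(2s+1)$ implies $\tilde\beta-\beta=o_p(n^{-a})$, so (\ref{eq:match}) proves the second assertion. \hfill$\square$

\end{document}
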